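# Logarithmic regret without a 1/n rate in exp-concave statistical learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a learning problem with a convex action space and a bounded exp-concave loss in which an online learner has regret $O(\log n)$ on every sequence, yet every statistical learner, at every sample size, suffers excess risk $\Omega(\log(n)/n)$ with constant probability under some distribution. The logarithm left by online-to-batch conversion can be removed for strongly convex losses and for smooth finite-dimensional exp-concave losses, but it therefore cannot be removed in general. The same holds with $\log^r n$ in place of $\log n$, for any $r\ge1$. The construction smooths a maximum-weight clique problem by heavy-tailed multiplicative noise. Its graphs, which come from geometric group theory, have cliques that are hard to predict from a sample but cheap to smooth.

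## 1 Introduction

A statistical learner receives $n$ independent outcomes from an unknown distribution and must choose an action whose expected loss is nearly minimal over a class $\mathcal F$. One way to do so is to run an online algorithm on the sample and average its actions. Mehta (2017, Corollary 2) showed that, for a convex class and a bounded exp-concave loss, this turns any regret bound $\mathcal R_n$ into an excess risk bound of order

$$\frac{\mathcal R_n+\log(\log(n)/\delta)}{n}$$

with probability $1-\delta$. Regret in this setting is typically logarithmic, so the resulting rate is $\log(n)/n$.

In the standard examples the true rate is $1/n$. Mehta doubted that this rate could be reached through online learning, and obtained it by another route. This leaves a more basic question, about problems rather than algorithms:

> *If a convex exp-concave problem admits regret $O(\log n)$, must some learner attain excess risk $O(1/n)$?*

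There is a good reason to expect so. Regret accumulates over about $\log n$ time scales, and in familiar convex classes a hard instance at one scale can be shrunk to give one at every finer scale. Logarithmic regret then leaves room for only a constant amount of difficulty per scale.

We show that the answer is nevertheless no (Theorem 1). On our problem the plain online-to-batch conversion is minimax optimal at every sample size, logarithm included. No reweighting, restarting or other use of the sample can improve its order.

Section 2 reviews earlier work, and Section 3 states the result. Section 4 builds the problem. We prove the statistical lower bound in Section 5 and the regret bound in Section 6. The appendix contains the proofs of three lemmas.

## 2 A history of the extra logarithm

Hazan et al. (2007) proved logarithmic regret for strongly convex losses and for exp-concave losses in $\mathbb R^d$. Kakade and Tewari (2008) converted the former into high probability risk bounds, and Mehta (2017) did so for arbitrary online learners with exp-concave losses. Van der Hoeven et al. (2023) extended such conversions to improper learners.

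In both settings the logarithm was later removed. For strongly convex losses this can be done by restarts (Hazan and Kale, 2014) or by averaging a suffix of the iterates (Rakhlin et al., 2012). In $\mathbb R^d$, Koren and Levy (2015) obtained expected excess risk $O(d/n)$ for smooth exp-concave losses, as did Gonen and Shalev-Shwartz (2018) for generalized linear ones. Puchkin and Zhivotovskiy (2023) obtained $O((d+\log(1/\delta))/n)$ under a local norm condition. All these arguments use more than the regret bound.

Regret divided by $n$ is known to be the right rate in other regimes, such as finite classes and rich nonparametric classes (Yang and Barron, 1999). A lower bound of order $\log(n)/n$ is also known for certain *nonconvex* regression classes (Rakhlin et al., 2017, Theorem 6). Taking convex hulls of such examples does not answer our question, because it inflates the regret. For instance, a convex set of probability densities containing a $d$-dimensional simplex has regret at least $(d/2-o(1))\log n$ (Rissanen, 1986). We know of no earlier convex exp-concave problem with logarithmic regret in which the logarithm was shown to be statistically necessary.

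| Problem | Regret | Expected excess risk |
|---|---|---|
| Strongly convex and Lipschitz | $O(\log n)$ | $O(1/n)$ |
| Exp-concave in $\mathbb R^d$, smooth or generalized linear | $O(d\log n)$ | $O(d/n)$ |
| **Theorem 1 with $r=1$** | $\boldsymbol{\Theta(\log n)}$ | $\boldsymbol{\Theta(\log(n)/n)}$ |

*Table 1: Convex problems with logarithmic regret. The last row is new.*

## 3 Setting and main result

Let $\mathcal Z$ be a countable outcome space and $\mathcal F\subset[1/2,2]^{\mathcal Z}$ a convex set that is compact in the product topology. We use the loss

$$\ell(f,z)=-\log f(z).$$

It is bounded, and it is $1$-exp-concave because $e^{-\ell(f,z)}$ is linear in $f$.

An online learner chooses $f_t\in\mathcal F$ after seeing $z_1,\dots,z_{t-1}$. Its regret is $\sum_{t\le n}\ell(f_t,z_t)-\min_{f\in\mathcal F}\sum_{t\le n}\ell(f,z_t)$. A statistical learner is a possibly randomized map from $\mathcal Z^n$ to $\mathcal F$. The excess risk of its output $\hat f$ under $P$ is

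$$\mathcal E_P(\hat f)=\mathsf E_{Z\sim P}\,\ell(\hat f,Z)-\min_{f\in\mathcal F}\mathsf E_{Z\sim P}\,\ell(f,Z).$$

**Theorem 1.** *For every $r\ge1$ there are $\mathcal Z$ and $\mathcal F$ as above, and constants $c_r,C_r>0$, with the following properties.*

*(a) A deterministic online learner has regret at most $C_r\log^r n$ on every sequence, for all $n\ge2$.*

*(b) For every $n\ge2$ and every statistical learner, there is a finitely supported $P$ such that*

$$\Pr\left(\mathcal E_P(\hat f)\ge \frac{c_r\log^r n}{n}\right)\ge\frac14 .$$

Online-to-batch conversion bounds the expected excess risk by the regret divided by $n$. The two parts therefore show that the minimax regret is $\Theta(\log^r n)$ and the minimax expected excess risk is $\Theta(\log^r(n)/n)$. From now on, constants may depend on $r$.

## 4 A convex class from perturbed cliques

Informally, an action picks a clique of $K$ outcomes and forecasts their frequencies, earning a logarithmic score. When $r=1$ the score is weighted by $1/K$, so learning the $K$ frequencies online costs $O(\log n)$. Each occurrence of a clique member is worth about $\log(K)/K$. An online learner can afford to miss every member once, but a learner with $K/2$ samples misses half of them. The difficulty is to make the choice of clique convex and exp-concave without increasing the regret.

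**The graph.** We use a theorem of Januszkiewicz and Świątkowski (2003), in the form stated by Brukhim et al. (2022, Section 5). The latter authors brought it into learning theory to show that the Natarajan dimension does not characterize multiclass learnability.

**Theorem 2** (Januszkiewicz and Świątkowski). *For every integer $K\ge2$ there are a finite group $\Gamma$ and subgroups $\Gamma_1,\dots,\Gamma_K$ such that:*

1. *for every $i$, the intersection $\bigcap_{j\ne i}\Gamma_j$ is not contained in $\Gamma_i$;*
2. *the graph on the cosets $\theta\Gamma_i$ ($\theta\in\Gamma$, $i\le K$), in which distinct cosets are adjacent when they intersect, has no induced cycle of length four.*

We call the cosets of $\Gamma_i$ the $i$th *part* of this graph. A clique has at most one vertex in each part, and every $\theta\in\Gamma$ gives a clique $V_\theta=\{\theta\Gamma_1,\dots,\theta\Gamma_K\}$. The second property enters only through the following known fact (Farber, 1989).

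**Lemma 1.** *A graph on $m$ vertices with no induced four-cycle has at most $1+\binom m2$ maximal cliques.*

For each $k\in\{2,4,8,\dots\}$, set

$$K=k^{20},\qquad M=k^{21},\qquad L=\log M,\qquad \gamma=L^{r-1}/K .$$

Let the *block* $\mathcal Z_k$ be the graph of Theorem 2 for this $K$. The outcome space $\mathcal Z$ is the disjoint union of the blocks, with no edges between them. A parameter attached to an outcome, such as $\gamma_z$, is that of its block. We omit the subscript when the block is clear.

The analysis uses three more parameters:

$$\rho=14M^{2/3}\sqrt L,\qquad \kappa=2\gamma k^2L^2,\qquad \varepsilon=\gamma/k^2 .$$

Up to powers of $\log k$, these have orders $k^{14}$, $k^{-18}$ and $k^{-22}$. Since $k$ runs over powers of two,

$$C_0:=\sum_k\left(\kappa\rho+M\kappa^2\rho+M\varepsilon\right)<\infty. \tag{1}$$

**Smoothing.** Let $(\xi_z)_{z\in\mathcal Z}$ be independent, with $\Pr(\xi_z>x)=(1+x)^{-2}$ for $x\ge0$. Then $\mathsf E\,\xi_z=1$. For finitely supported $y\ge0$, define

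$$H(y)=\mathsf E\max_{V\text{ a clique}}\ \sum_{z\in V}\xi_zy_z .$$

This function is convex, nondecreasing and positively homogeneous, and $H(e_z)=1$ for each coordinate vector $e_z$. Hence it is subadditive and $1$-Lipschitz in the $\ell_1$ norm.

Analyzing perturbations through the Hessian of the smoothed maximum follows Abernethy et al. (2014), and multiplicative perturbations were used by van Erven et al. (2014). The next lemma shows that on our graph the total curvature in a block is much smaller than the clique size $K$.

**Lemma 2** (Small total curvature). *Let $A\subset\mathcal Z$ be finite, with at most $2M$ points in each block, and let $y\in(0,\infty)^A$. Let $V^*\subset A$ be the almost surely unique maximizing clique, and put*

$$q_z=\mathsf E\big[\xi_z\mathbf 1\{z\in V^*\}\big],\qquad \alpha_z=\mathsf E\big[(\xi_z-1)\mathbf 1\{z\in V^*\}\big].$$

*Then $H$ is smooth on $(0,\infty)^A$, its gradient at $y$ is $q$, and $0\le\alpha_z\le q_z\le1$. Moreover:*

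*(i) $\partial_z^2H(y+\lambda e_z)\le\alpha_z/y_z$ for all $z\in A$ and $\lambda\ge0$;*

*(ii) $\sum_{z\in A\cap\mathcal Z_k}\alpha_z\le\rho_k$ for every $k$;*

*(iii) for nonnegative weights $\omega$ that are constant on blocks,*

$$\sum_zq_z\omega_z\le\sup_k\omega_k\min\{K_k,|A|\}+\sum_k\omega_k\rho_k.$$

**Gains.** Forecasting frequency $p\in[0,1]$ for an outcome earns $g(p)$ whenever that outcome occurs and costs $c(p)$ in every round, where

$$g(p)=\gamma\log\max\{Mp,1\},\qquad c(p)=\gamma\,(p-1/M)_+ .$$

If the true frequency is $w$, the best net gain is

$$\varphi(w)=\max_{p\in[0,1]}\{w\,g(p)-c(p)\}.$$

The maximum is attained at $p=w$. Thus $\varphi$ is convex, $\varphi'=g$, and $\varphi(w)=0$ for $w\le1/M$.

Writing $x=\log\max\{Mw,1\}\in[0,L]$, we have $\varphi(w)=\gamma w(x-1+e^{-x})$. The inequality $x^2\le(2+x)(x-1+e^{-x})$ is equivalent to $\tanh(x/2)\le x/2$, as noted by Mehta (2017, proof of Lemma 2). It gives

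$$w\,g(w)^2\le\gamma(2+L)\,\varphi(w). \tag{2}$$

For a finitely supported distribution $w$ on $\mathcal Z$, write $\varphi(w)=(\varphi_z(w_z))_z$ and define

$$G(w)=H(\varphi(w))+\|w\|_2^2 .$$

**The class.** Call $u\in\mathbb R^{\mathcal Z}$ *basic* if

$$u_z=q_z\,g_z(p_z)-\sum_{z'}q_{z'}c_{z'}(p_{z'})+2b_z-\|b\|_2^2 . \tag{3}$$

Here $q$ is any vector arising in Lemma 2, extended by zero outside $A$. The vectors $p\ge0$ and $b$ are finitely supported, with $\sum_zp_z\le1$ and $\|b\|_2\le1+C_0$.

Since $\sup_k\gamma L<\infty$, there is a constant $B$ bounding $|u_z|$ for all basic $u$ and all $z$. Every basic vector also satisfies

$$\langle w,u\rangle\le\langle q,\varphi(w)\rangle+\|w\|_2^2\le G(w),$$

because $\langle q,\varphi(w)\rangle=\mathsf E\sum_{z\in V^*}\xi_z\varphi_z(w_z)$. Therefore all basic vectors belong to the compact set

$$U=\big\{u\in[-B,B]^{\mathcal Z}:\ \langle w,u\rangle\le G(w)\text{ for every finitely supported distribution }w\big\}.$$

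**Lemma 3** (Convexity). *For a sufficiently small constant $\eta>0$, the class $\mathcal F=\{z\mapsto e^{\eta u_z}:u\in U\}$ is a compact convex subset of $[1/2,2]^{\mathcal Z}$.*

This is the class in Theorem 1. The action corresponding to $u$ has loss $-\eta u_z$, so we work with the gains $u_z$ and suppress the constant factor $\eta$.

## 5 A lower bound for every learner

We prove Theorem 1(b). As in the multiclass lower bounds of Daniely and Shalev-Shwartz (2014), the reason is that the observed parts of a clique never determine an unobserved part.

Take the smallest $k$ with $K\ge2n$, so that $K\le2^{21}n$. Draw $\theta$ uniformly from the corresponding group, and let $P_\theta$ be uniform on $V_\theta$. The basic vector with $A=V_\theta$ and $p=b=P_\theta$ has $q=1$ on $V_\theta$. Its expected gain is

$$G^*=K\varphi(1/K)+1/K .$$

Put $\tau=K\varphi(1/K)/18$. Since $x-1+e^{-x}\ge x/4$ for $x=\log k\ge\log2$,

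$$\tau\ge\frac{\gamma\log k}{72}=\Omega\left(\frac{\log^r n}{n}\right).$$

Condition on the sample and the learner's randomness, and let $\hat u\in U$ be its output. If $J$ is the set of observed parts, then $\theta$ is uniform on a left coset of $\bigcap_{j\in J}\Gamma_j$. For $i\notin J$, choose $s\in\bigcap_{j\ne i}\Gamma_j\setminus\Gamma_i$. The map $\theta\mapsto\theta s$ preserves the posterior and always changes $\theta\Gamma_i$. Hence each value of $\theta\Gamma_i$ has posterior probability at most $1/2$.

Suppose that the event $E=\{\theta:\langle P_\theta,\hat u\rangle>G^*-\tau\}$ has posterior probability at least $3/4$. Let $w$ be the posterior mean of $P_\theta$ given $E$. Then

$$G(w)\ge\langle w,\hat u\rangle>G^*-\tau. \tag{4}$$

On part $i$ we can write $w=\pi^i/K$ for a probability vector $\pi^i$. A clique meets each part at most once, and convexity gives $\varphi(\pi^i_z/K)\le\pi^i_z\varphi(1/K)$. Therefore

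$$G(w)\le\frac1K+\varphi(1/K)\sum_{i=1}^K\mathsf E\max_z\xi_z\pi^i_z .$$

Each expectation in the sum is at most $1$. For $i\notin J$, all entries of $\pi^i$ are at most $2/3$. The expectation is convex in $\pi^i$, so under this constraint it is largest at an extreme point, which is a permutation of $(2/3,1/3,0,\dots,0)$. For independent copies $\xi,\xi'$ of the noise, its value there is

$$1-\mathsf E\min\{2\xi/3,\ \xi'/3\}\le1-\frac13\int_0^\infty(1+x)^{-4}\,dx=\frac89 .$$

At least $K/2$ parts are unobserved, so $G(w)\le G^*-\tau$. This contradicts (4).

Thus, for every sample, the excess risk is at least $\eta\tau$ with posterior probability at least $1/4$. Averaging shows that some fixed $P_\theta$ satisfies Theorem 1(b). ∎

## 6 An online learner with logarithmic regret

We now prove Theorem 1(a). For $0\le s\le t$, let

$$\Phi_z(s,t)=\max_{p\in[0,1]}\{s\,g_z(p)-t\,c_z(p)\}.$$

For $t\ge1$ this equals $t\varphi_z(s/t)$ and is attained at $p=s/t$.

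Our learner follows the smoothed leader, with three changes. It writes off the first occurrence of each outcome. It gives a small positive weight to every outcome that is frequent enough to matter. Finally, it uses the quadratic term in (3) to insure itself against outcomes that would change the leader.

> **Algorithm 1: InsuredLeader, round $t$**
>
> 1. Let $S_z$ count the occurrences of $z$ before round $t$, and put $\sigma_z=(S_z-1)_+$.
> 2. Let $T$ be the largest power of two not exceeding $t$, and put $A_t=\{z:S_z>T/M_z\}$.
> 3. Put $y_z=\Phi_z(\sigma_z,t)+\varepsilon_z$ for $z\in A_t$. Compute $q$ and $\alpha$ at $y$ as in Lemma 2.
> 4. Put $h_z=\kappa_z\alpha_z/S_z$ for $z\in A_t$, and $h_z=0$ elsewhere.
> 5. Play the vector $u^t$ in (3), with $p=S/t$ and $b=p+h/2$.

The counts sum to less than $2T$, so $A_t$ has at most $2M$ points in each block and Lemma 2 applies. By Lemma 2(ii) and (1),

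$$\|h\|_2\le\langle S,h\rangle\le\sum_k\kappa\rho\le C_0. \tag{5}$$

Hence $u^t$ is basic, and the learner plays in $\mathcal F$.

**Analysis.** We use the potential

$$\Psi_t=H(v^t)+\frac{\|S\|_2^2}{t-1},\qquad v^t_z=\Phi_z(\sigma_z,t-1)+\varepsilon_z\mathbf 1\{z\in A_t\},$$

with $\Psi_1=0$. The vector $v^t$ is supported on $A_t$, since $\sigma_z>(t-1)/M$ implies $S_z>t/M$.

*One round.* Let $z=z_t$ and $\Delta=\Phi_z(S_z,t)-\Phi_z(\sigma_z,t)\ge0$. If $z\notin A_t$, then $\Delta=0$. No outcome other than $z$ can enter the active set in this round, so

$$v^{t+1}\le y+(\Delta+\epsilon_t)e_z,\qquad\text{where }\ \epsilon_t:=\varepsilon_z\mathbf 1\{z\in A_{t+1}\setminus A_t\}.$$

Suppose $z\in A_t$. Then $\Delta\le g(S_z/t)\le\gamma L$. Since $y_z\ge\gamma/k^2$, this gives $\Phi_z(S_z,t)\le(1+k^2L)y_z$. By (2),

$$\frac{\Delta^2}{2y_z}\le\frac{\gamma(2+L)\,\Phi_z(S_z,t)}{2S_zy_z}\le\frac{\gamma(2+L)(1+k^2L)}{2S_z}\le\frac{\kappa}{S_z}.$$

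Lemma 2(i) now yields $H(y+\Delta e_z)\le H(y)+q_z\Delta+h_z$, which holds trivially when $z\notin A_t$. Convexity gives $H(y)\le H(v^t)+\langle q,y-v^t\rangle$. Together,

$$H(v^{t+1})-H(v^t)\le\langle q,\ y+\Delta e_z-v^t\rangle+h_z+\epsilon_t. \tag{6}$$

Consider an outcome in $A_t$ with count $s\ge1$. If it occurs in round $t$, its coordinate in $y+\Delta e_z-v^t$ is

$$\Phi(s,t)-\Phi(s-1,t-1)\le g(s/t)-c(s/t).$$

Otherwise its coordinate is

$$\Phi(s-1,t)-\Phi(s-1,t-1)\le-c\big((s-1)/t\big)\le-c(s/t)+\gamma/t .$$

Both bounds follow by inserting the maximizer of the first term into the second. The inner product in (6) is therefore at most

$$q_zg_z(p_z)-\sum_{z'}q_{z'}c_{z'}(p_{z'})+\frac{\langle q,\gamma\rangle}t .$$

The quadratic part of the potential increases by at most

$$2p_z-\|p\|_2^2+\frac1t=2b_z-\|b\|_2^2-h_z+\frac{1+\langle S,h\rangle}{t}+\frac{\|h\|_2^2}4 .$$

When we add the two parts, $h_z$ cancels. Using (5), and writing $q^t,h^t$ for the vectors of round $t$, we obtain

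$$\Psi_{t+1}-\Psi_t\le u^t_{z_t}+\frac{1+C_0+\langle q^t,\gamma\rangle}{t}+\frac{\|h^t\|_2^2}{4}+\epsilon_t. \tag{7}$$

*Summing the errors.* For fixed $a\ge0$ and all $n\ge2$,

$$\sup_kL^a\min\{1,n/K\}=O(\log^a n). \tag{8}$$

This is clear for $K\le n$. For $K>n$, write $\log K=\log n+\log(K/n)$ and use that $\log^a(x)/x$ is bounded for $x\ge1$.

First, $|A_t|\le n$ for $t\le n$. Lemma 2(iii), (1) and (8) give $\langle q^t,\gamma\rangle=O(\log^{r-1}n)$. The terms in (7) with denominator $t$ thus sum to $O(\log^r n)$.

Second, $S_z\ge\max\{1,t/(2M)\}$ on $A_t$. Since $\alpha_z\le1$, Lemma 2(ii) gives

$$\sum_{t\ge1}\|h^t\|_2^2\le\sum_k\kappa^2\rho\sum_{t\ge1}\min\{1,2M/t\}^2\le4\sum_kM\kappa^2\rho\le4C_0 .$$

Third, fix a power of two $T$ and consider the rounds $T\le t<2T$. If $\epsilon_t>0$, then the count of $z_t$ crosses $T/M$ in round $t$. This happens at most once per outcome, and to at most $2M$ outcomes per block. These rounds contribute at most $2\sum_kM\varepsilon\le2C_0$, so $\sum_{t\le n}\epsilon_t=O(\log n)$.

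Summing (7) now gives

$$\Psi_{n+1}\le\sum_{t=1}^nu^t_{z_t}+O(\log^r n). \tag{9}$$

*The comparator.* Let $S$ denote the final counts. By the definition of $U$, any fixed $u\in U$ has total gain at most

$$nG(S/n)=H\big((\Phi_z(S_z,n))_z\big)+\|S\|_2^2/n .$$

We have $\Phi_z(S_z,n)\le v^{n+1}_z+d_z$, where $d_z=g_z(S_z/n)\le\gamma_zL_z$ accounts for the first occurrence. By subadditivity, $nG(S/n)\le\Psi_{n+1}+H(d)$.

The support of $d$ has at most $n$ points, and at most $M$ in each block. Apply Lemma 2(iii) at $y=d$, with $\omega=\gamma L$. By (1) and (8),

$$H(d)=\langle q,d\rangle\le\sup_kL^r\min\{1,n/K\}+C_0=O(\log^r n).$$

Together with (9), this proves Theorem 1(a). ∎

**Remarks.** The obstruction is present in finite dimension. Restricting the members of $\mathcal F$ to one block gives a compact convex subset of $\mathbb R^{|\mathcal Z_k|}$, on which the loss is smooth and Lipschitz. Part (a) holds there with the same constant. Part (b) holds at every sample size for which Section 5 uses that block.

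The hard distribution must depend on $n$. Take $r=1$, fix $P$, and let $x_t$ be the expected excess risk of the online learner's $t$th action. Then $\sum_{t\le n}x_t=O(\log n)$, so $\liminf_t t\,x_t<\infty$. In contrast, the minimax risks at sample sizes $1,\dots,n$ sum to order $\log^2 n$.

## 7 Discussion and Open Problems

We have shown that the term $\mathcal R_n/n$ in exp-concave online-to-batch conversion cannot be improved using only convexity, boundedness and the regret bound. This holds at every rate $\mathcal R_n\asymp\log^r n$ with $r\ge1$. The known methods for removing the logarithm had to use further structure.

Our example is not a practical one. Its dimension is governed by the groups in Theorem 2, and we make no claim that InsuredLeader is efficient. For $r=1$, the bound of Koren and Levy (2015) forces the dimension of a block that is hard at sample size $n$ to be $\Omega(\log n)$. We do not know whether dimension polynomial in $n$ suffices for the full separation.

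It would also be useful to have a condition on online learners that yields a $1/n$ rate and covers both the strongly convex and the finite-dimensional cases. By Theorem 1, such a condition must say more than how fast the regret grows.

## A Proofs for the Construction (Section 4)

**Proof of Lemma 1.** We use induction on $m$; the case $m=1$ is clear. Fix a vertex $v$. The map $V\mapsto V\setminus\{v\}$ is injective on maximal cliques. It suffices to show that at most $m-1$ of its values fail to be maximal in the graph with $v$ deleted.

If $V\setminus\{v\}$ is such a value, then $v\in V$, and some $v'\notin V$ is adjacent to all of $V\setminus\{v\}$ but not to $v$. The common neighbors of $v$ and $v'$ form a clique, since two nonadjacent ones would create an induced four-cycle. By maximality, $V$ consists of $v$ and all these common neighbors. Thus $v'$ determines $V$. ∎

**Proof of Lemma 2.** The variable $\xi_zy_z$ has density $x\mapsto2y_z^2/(y_z+x)^3$. Locally in $y_z>0$, each derivative of this density in $y_z$ is bounded by a constant times the density. The maximum defining $H$ is integrable, so we may differentiate under the integral, and $H$ is smooth. Ties have probability zero, which gives $\nabla H(y)=q$. Clearly $\alpha_z\le q_z\le1$.

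(i) Fix $z$ and condition on the other noise variables. Let $W$ be the largest weight of a clique avoiding $z$. Let $W-\beta$ be the largest weight of a possibly empty clique among the neighbors of $z$, so that $\beta\ge0$. The overall maximum is $W+(\xi_zy_z-\beta)_+$, and almost surely $z\in V^*$ exactly when $\xi_zy_z>\beta$. Direct integration gives

$$\mathsf E_{\xi_z}(\xi_zy_z-\beta)_+=\frac{y_z^2}{y_z+\beta},\qquad \mathsf E_{\xi_z}\big[(\xi_z-1)\mathbf 1\{\xi_zy_z>\beta\}\big]=\frac{2y_z\beta}{(y_z+\beta)^2}.$$

In particular $\alpha_z\ge0$. Neither $W$ nor $\beta$ depends on $y_z$, so

$$\partial_z^2H(y+\lambda e_z)=\mathsf E\frac{2\beta^2}{(y_z+\lambda+\beta)^3}\le\mathsf E\frac{2\beta}{(y_z+\beta)^2}=\frac{\alpha_z}{y_z}.$$

(ii) All weights on $A$ are almost surely positive. Hence $V^*\cap\mathcal Z_k$ is either empty or a maximal clique of the graph induced on $A\cap\mathcal Z_k$. By Lemma 1, it belongs to a fixed family $\mathcal V$ of at most $2+\binom{2M}{2}\le M^3$ sets.

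Let $\xi$ denote the noise vector on $A\cap\mathcal Z_k$, and let $s_z$ be independent uniform signs. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\sum_{z\in A\cap\mathcal Z_k}\alpha_z\le\mathsf E\max_{V\in\mathcal V}\sum_{z\in V}(\xi_z-1)\le2\,\mathsf E\max_{V\in\mathcal V}\sum_{z\in V}s_z\xi_z\le2\sqrt{6L}\ \mathsf E\|\xi\|_2 .$$

Since $\mathsf E\,\xi_z^{3/2}=3\pi/4$, we have $\mathsf E\|\xi\|_2\le\mathsf E\|\xi\|_{3/2}\le(3\pi M/2)^{2/3}$. The right side above is therefore at most $\rho$.

(iii) Write $q_z=\Pr(z\in V^*)+\alpha_z$. The clique $V^*$ lies in a single block and has at most $\min\{K,|A|\}$ points. Now apply (ii). ∎

**Proof of Lemma 3.** We compare the curvature of $G$ with that of the negative entropy $N(w)=\sum_zw_z\log w_z$. This is the criterion for mixability of van Erven et al. (2012); see Kamalaruban et al. (2015) for the passage from mixability to exp-concavity. We give a direct proof.

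*Curvature.* Consider a segment joining two distributions with the same finite support, with direction $v$. Primes denote derivatives along the segment, so $N''=\sum_zv_z^2/w_z$. The set $A=\{z:w_z>1/M_z\}$ has at most $M$ points per block and changes at only finitely many points of the segment. Between those points,

$$G''=2\|v\|_2^2+\sum_{z\in A}\frac{q_z\gamma_zv_z^2}{w_z}+x^\top\nabla^2H(\varphi(w))\,x,\qquad x_z=g_z(w_z)v_z .$$

The Hessian is positive semidefinite. By Lemma 2(i), the Cauchy–Schwarz inequality, (2) and Lemma 2(ii),

$$x^\top\nabla^2H\,x\le\Big(\sum_{z\in A}|x_z|\sqrt{\partial_z^2H}\Big)^2\le N''\sum_{z\in A}\frac{w_z\,g_z(w_z)^2\,\alpha_z}{\varphi_z(w_z)}\le N''\sum_k\gamma(2+L)\rho\le C_0N''.$$

Thus $G''\le C'N''$, with $C'=2+\sup_k\gamma+C_0$.

At a point where $A$ changes, the inactive coordinates of $\varphi(w)$ vanish to second order. Since $H$ is Lipschitz, $G$ agrees there to first order with the smooth function obtained by dropping those coordinates. Hence $G$ is differentiable along the whole segment. With $\eta=\min\{1/C',(\log2)/B\}$, the function $\eta G-N$ is therefore concave along every such segment.

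*Mixtures.* Let $u^1,u^2\in U$, let $\lambda_1,\lambda_2>0$ sum to one, and define $u$ by

$$e^{\eta u_z}=\lambda_1e^{\eta u^1_z}+\lambda_2e^{\eta u^2_z}.$$

Clearly $u\in[-B,B]^{\mathcal Z}$. Given a finitely supported distribution $w$, define numbers $\mu_j>0$ and distributions $w^j$ by

$$\mu_jw^j_z=\lambda_jw_ze^{\eta(u^j_z-u_z)},\qquad j=1,2.$$

Then $\mu_1+\mu_2=1$ and $w=\mu_1w^1+\mu_2w^2$, and all three distributions have the same support. Take logarithms in the last display and average with weights $\mu_jw^j_z$. This gives

$$\eta\langle w,u\rangle-N(w)=\sum_j\mu_j\big(\eta\langle w^j,u^j\rangle-N(w^j)\big)-\sum_j\mu_j\log\frac{\mu_j}{\lambda_j}.$$

The last sum is nonnegative, and $\langle w^j,u^j\rangle\le G(w^j)$. By concavity of $\eta G-N$, the right side is at most $\eta G(w)-N(w)$. So $u\in U$, and $\mathcal F$ is convex. It is compact because $U$ is, and it lies in $[1/2,2]^{\mathcal Z}$ because $\eta B\le\log2$. ∎
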